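\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tH}{\tilde{\mathbf{H}}}
\newcommand{\bG}{\mathbf{\Gamma}_{m,2}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\dW}{\mathbf{d}_{W}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of normal approximation for U-statistics\\ with cross-sectional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
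\maketitle

\begin{abstract}
We give a short, self-contained proof of the Wasserstein bound of \citet{liu} for degenerate second-order U-statistics of a $\beta$-mixing cross-section. Stein's method reduces the bound to two elementary estimates: a variance inequality for double sums and a third-moment inequality for a single row of the statistic. We never expand the variance of the statistic or any mixed moment of the Taylor remainder. The resulting bound is stronger than the original, since it involves neighbourhoods of radius $m$ only, rather than both $m$ and $4m$. The same lemmas recover Liu's bound for the non-degenerate case.
\end{abstract}

\section{Introduction}

\subsection{U-statistics}

Firms, households and regions influence their neighbours, and a sample of such units has no time axis along which this influence can be arranged. Many statistics computed from such a sample $\{X_i:i\in\I\}$, of size $n$, are sums over pairs,
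\[
S_n=\sum_i\sum_{k\neq i}H(X_i,X_k),
\]
with a symmetric kernel $H$ that may change with $n$. Up to normalisation, these are the second-order U-statistics of \citet{hoeffding}. Kendall's rank correlation has this form, as do the leading terms of kernel-based specification tests \citep{fanli}.

\citet{liu} obtained normal approximations for $S_n$ when the sample is $\beta$-mixing with respect to a distance on $\I$. The central result, Theorem~3.5 there, concerns degenerate kernels. With the notation and hypotheses recalled in Sections~\ref{sec:model} and~\ref{sec:theory}, it states that the standardised statistic $W_n$ satisfies
\begin{equation}\label{eq:liu}
\dW(W_n,Z)\le C\left(\sqrt{n^2\eta_m^2\bH_{4+\delta}^4\,\beta(m)^{\frac{\delta}{4+\delta}}}
+\sqrt{\frac{\eta_m^7+\eta_{4m}^3}{n}\,\bH_4^4}+\eta_m^2\bG\right).
\end{equation}
Besides the standard bounds for Stein's equation, its proof uses eight lemmas and estimates six error terms, by sorting vectors of up to seven indices according to which entries are close together. We know of no other proof. This paper derives \eqref{eq:liu}, without the term $\eta_{4m}^3$, from four short lemmas that are proved in full.

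\subsection{Nonlinearity and degeneracy}

Put $\hat H_k(x)=\E H(X_k,x)$ and $\theta_{ik}=\E\hat H_k(X_i)$. Hoeffding's decomposition reads
\begin{equation}\label{eq:hoeffding}
S_n=\sum_i\sum_{k\ne i}\theta_{ik}+2(n-1)\sum_i h_i+\sum_i\sum_{k\ne i}H^*_{ik},
\end{equation}
where
\[
h_i=\frac1{n-1}\sum_{k\ne i}\bigl(\hat H_k(X_i)-\theta_{ik}\bigr),\qquad
H^*_{ik}=H(X_i,X_k)-\hat H_k(X_i)-\hat H_i(X_k)+\theta_{ik}.
\]
If the linear part dominates, the problem is one about sums. The kernel is \emph{degenerate} if $\hat H_k(X_i)=0$ almost surely for all $i\neq k$, and then no linear part is left.

For independent, identically distributed data, a fixed degenerate kernel has a weighted $\chi^2$ limit; see \citet{liuetal} for sharp rates. Normal limits arise when the kernel varies with $n$. \citet{hall} and \citet{dejong} gave sufficient conditions by martingale arguments, and \citet{fanli} carried Hall's theorem over to absolutely regular time series. For independent samples, \citet{rinott} and \citet{dobler} obtained rates through exchangeable pairs.

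\subsection{Cross-sectional dependence}

The theory for sums covers mixing random fields \citep{bolthausen}, local dependence \citep{chenshao,cai} and networks \citep{kms}. \citet{tsyawo} treats U-statistics of clustered and weakly dependent data in the regime where the linear part dominates. The bound \eqref{eq:liu} deals with the other regime, and extends Hall's theorem to a general index space.

We keep the outline of Liu's argument. Pairs of nearby nodes are discarded, the two-level decomposition of \citet{bkr} is applied to the rows of what remains, and the conditional mean of a product of two rows is expressed through a contraction of the kernel. The savings come from three changes.

First, the variance is identified without being expanded. Stein's method produces a normal law with some variance $v$, and one has to show that $v$ is close to $1$. Liu compares two fourfold sums over several index sets (the term $A_2$ there). We obtain $v$ from the one-line identity \eqref{eq:v}. This is the approximate form of a familiar property of exact Stein couplings \citep{chenrollin}.

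Second, the whole Taylor remainder is bounded by the third moment of a single row, and this moment satisfies an inequality in terms of itself (Lemma~\ref{lem:row}). That replaces the sums over six and seven indices in Liu's terms $A_4$ and $A_5$. Bounding a moment in this way is a known use of Stein's method; see \citet{chatterjee} and \citet{brw}.

Third, one variance inequality (Lemma~\ref{lem:var}) controls both the discarded pairs and the contraction. It rests on the observation that each term of a degenerate double sum is nearly uncorrelated with all but $12\eta_m^2$ of the terms. It takes the place of the classification of index vectors by profile, and it is also what removes $\eta_{4m}$.

Mixing enters only through an inequality of \citet{yoshihara}, whose short proof we include. No coupling has to be constructed.

\subsection*{Overview}

Section~\ref{sec:model} describes the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} closes the discussion. The complete proof of the main result, Theorem~\ref{thm:deg}, consists of Appendices~\ref{app:lemmas} and~\ref{app:deg}. Appendices~\ref{app:nondeg} and~\ref{app:counts} are not needed for it. They show that the same lemmas yield Liu's Theorems~3.2 and~A.12.

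\subsection*{Notations}

We write $\|\cdot\|_p$ for the $L^p$ norm, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The variable $Z$ is standard normal, and $\dW(U,V)$ is the supremum of $|\E g(U)-\E g(V)|$ over $1$-Lipschitz functions $g$. In particular $\dW(W,Z)\le2$ whenever $\E W^2=1$. The whole sample is denoted by $X$, and $\tilde X$ is an independent copy of the whole sample. For $A\subset\I$ we put $X_A=(X_i)_{i\in A}$. A maximum over the empty set is zero.

\section{Model setup}\label{sec:model}

\subsection{Model for cross-sectional dependence}

The $X_i$ are random vectors in $\mathbb R^d$, indexed by a set $\I$ of $n\ge2$ nodes with a distance $\dist:\I\times\I\to[0,\infty]$. Fix $m>0$. Call $i$ and $j$ \emph{adjacent}, written $i\sim j$, if $\dist(i,j)\le m$; thus $i\sim i$. Sums over $i\sim j$ run over ordered pairs. Set
\[
\N_i=\{j:j\sim i\},\qquad \N_{ij}=\N_i\cup\N_j,\qquad \eta_m=\max_i|\N_i|.
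\]
Two sets of nodes are \emph{separated} if no node of one is adjacent to a node of the other.

Let $\beta(X_A,X_B)$ be the total variation distance $\sup_E|\mu(E)-\tilde\mu(E)|$ between the laws $\mu$ of $(X_A,X_B)$ and $\tilde\mu$ of $(\tilde X_A,X_B)$. This is the usual $\beta$-mixing coefficient \citep[Chapter~1]{rio}. Define
\[
\beta(a,b,m)=\max\{\beta(X_A,X_B):\ A,B\text{ separated},\ |A|\le a,\ |B|\le b\},
\]
and put $\beta(m)=\beta(2,\infty,m)$. The coefficients in Liu's Assumption~2.2 are at least as large, so all our bounds hold for them too.

The following counts appear only in Theorem~\ref{thm:nondeg} and Appendix~\ref{app:counts}. Given a vector in $\I^q$, join two positions when their entries are adjacent. Let $\tau_q^m$ count the vectors whose graph is connected. For $q=4$, let $\tau_{2,2}^m$ count those with two components of size two, and $\hat\tau_4^m$ those with an isolated position. Then $\tau_4^m+\tau_{2,2}^m+\hat\tau_4^m=n^4$.

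\subsection{Examples}

Whether the radius $4m$ matters depends on the geometry of $\I$.

\begin{example}[Random fields]
Let $\I\subset\mathbb Z^r$, with the maximum distance. A cube of side $8m$ is covered by $8^r$ cubes of side $m$, so $\eta_{4m}\le8^r\eta_m$. Here the term $\eta_{4m}^3$ in \eqref{eq:liu} is harmless.
\end{example}

\begin{example}[Locally tree-like networks]\label{ex:tree}
Let $\dist$ be the path distance in a $D$-regular graph with no cycle of length less than $9$, and take $1<m<5/4$. Then $\eta_m=D+1$ and $\eta_{4m}\ge D(D-1)^3$. As $D$ grows, $\eta_{4m}^3$ has order $D^{12}$ and dominates $\eta_m^7$.
\end{example}

\subsection{U-statistics kernel}

Let $H$ be measurable and symmetric, and write $H_{ik}=H(X_i,X_k)$ for $i\ne k$. Its moments are measured by
\[
\tH_p=\max_{i\ne k}\|H(X_i,\tilde X_k)\|_p,\qquad
\bH_p=\max\Bigl\{\tH_p,\ \max_{i\ne k}\|H_{ik}\|_p\Bigr\}.
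\]
The moments that appear in a statement are assumed finite. The contraction of the kernel is $\Gamma^{i,j}(x,y)=\E H(X_i,x)H(X_j,y)$, and its size is
\[
\bG=\max\bigl\{\|\Gamma^{i,j}(X_k,\tilde X_l)\|_2:\ i\sim j,\ k\not\sim l,\ k,l\notin\N_{ij}\bigr\}.
\]
Liu omits the restriction $k,l\notin\N_{ij}$, which can only enlarge the maximum. Finally, for a fixed $\delta>0$ we abbreviate
\[
e_q(a,b)=\bH_{q+\delta}^q\,\beta(a,b,m)^{\frac{\delta}{q+\delta}}.
\]

\section{Theoretical results}\label{sec:theory}

\subsection{Non-degenerate case}

We start with the easier case, which is Theorem~3.2 of \citet{liu}.

\begin{theorem}\label{thm:nondeg}
Suppose $\nu_n^2=\Var(\sum_ih_i)>0$, and let $W_n=(S_n-\sum_i\sum_{k\ne i}\theta_{ik})/(2(n-1)\nu_n)$. For all $m>0$ and $\delta>0$,
\begin{align*}
\dW(W_n,Z)\lesssim{}&\frac{\bigl[(\tau_4^m+\tau_{2,2}^m)\bH_2^2+n^4e_2(1,3)\bigr]^{1/2}}{n\nu_n}
+\frac{n\,e_1(1,\infty)}{\nu_n}\\
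&+\frac{n^2e_2(1,1)+\tau_2^m\,e_2(2,\infty)}{\nu_n^2}+\frac{\tau_3^m\bH_3^3}{\nu_n^3}.
\end{align*}
\end{theorem}

Our proof of this bound is essentially Liu's. We include it because it takes only a few lines once the lemmas are available.

\subsection{Degenerate case}

Now let $s_n^2=\Var S_n$ and $W_n=(S_n-\E S_n)/s_n$. The main result is a finite-sample inequality.

\begin{theorem}\label{thm:deg}
Let $H$ be degenerate, and suppose that $s_n\ge cn$ and $\bH_2\ge c$ for some $c>0$. For all $m>0$ and $\delta>0$,
\begin{equation}\label{eq:main}
\dW(W_n,Z)\le C\left(\sqrt{n^2\eta_m^2\bH_{4+\delta}^4\,\beta(m)^{\frac{\delta}{4+\delta}}}
+\sqrt{\frac{\eta_m^7\tH_3^6+\eta_m^5\bH_4^4}{n}}+\eta_m^2\bG\right),
\end{equation}
where $C$ depends only on $c$.
\end{theorem}

Liu's Assumption~2.3 says that $\tH_2$ is bounded, and $\tH_3^6\le\tH_2^2\bH_4^4$ by the Cauchy--Schwarz inequality. Theorem~3.5 of \citet{liu} therefore follows at once.

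\begin{corollary}\label{cor:liu}
Consider a sequence of samples and degenerate kernels with $\tH_2=O(1)$, $s_n=\Theta(n)$ and $\liminf_n\bH_2>0$. For every sequence $m=m(n)$ and every $\delta>0$, the bound \eqref{eq:liu} holds for all large $n$, with $C$ independent of $n$. It remains true when $\eta_{4m}^3$ is deleted.
\end{corollary}

The proof of Theorem~\ref{thm:deg} uses only that adjacency is reflexive and symmetric. It needs neither the triangle inequality nor a lower bound on the distances. In Example~\ref{ex:tree} with $\bH_4$ bounded, the middle term of \eqref{eq:liu} tends to zero only if $D^{12}=o(n)$, whereas $D^7=o(n)$ suffices in \eqref{eq:main}.

If $\beta(m)=0$, every mixing error in the proof is exactly zero, so the first term of \eqref{eq:main} drops out and $\bH_4<\infty$ is enough. For an independent sample we may also take $\eta_m=1$. When $\tH_2$ is bounded, the bound then tends to zero as soon as $\bH_4^4/n+\bG^2\to0$, which is the condition of \citet{hall}.

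\section{Conclusion}\label{sec:conclusion}

Normal approximation for a degenerate U-statistic under cross-sectional mixing needs two estimates beyond those for a sum: one for the variance of a double sum and one for the third moment of a row. Since Corollary~\ref{cor:liu} contains Liu's theorem, it can be substituted wherever that theorem is applied, including the specification test in \citet[Section~4]{liu}. We have not revisited the variance estimators of that paper, and we do not know whether the powers of $\eta_m$ in \eqref{eq:main} can be lowered.

\appendix

\section{Proofs}

\subsection{Lemmas}\label{app:lemmas}

We quote one result \citep[Lemma~2.4]{cgs}. For every $1$-Lipschitz $g$, Stein's equation
\begin{equation}\label{eq:stein}
f'(w)-wf(w)=g(w)-\E g(Z)
\end{equation}
has a solution such that $|f|\le2$, $|f'|\le1$ and $f'$ is $2$-Lipschitz.

The first lemma is a form of the expansion of \citet{bkr} and is related to Liu's Lemma~A.1. It makes no assumption on the dependence, and it leaves no variance term to be estimated.

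\begin{lemma}\label{lem:stein}
Let $W$ have mean $0$ and variance $1$, let $Y_i$, $i\in\I$, have finite third moments, and let $\kappa\in\{1,2\}$. Put
\[
T=\sum_iY_i,\qquad T_{ij}=T-\kappa\sum_{a\in\N_{ij}}Y_a,\qquad T_i=T_{ii}.
\]
Then $\dW(W,Z)\lesssim R_0+R_1+R_2+R_3$, where
\begin{align*}
R_0&=\sqrt{\Var(W-T)},&
R_1&=\sum_i\Bigl(\sup_u|\E Y_iu(T_i)|+|\E Y_iT_i|\Bigr),\\
R_2&=\sum_{i\sim j}\sup_u|\Cov(Y_iY_j,u(T_{ij}))|,&
R_3&=\max_a\E|Y_a|^3\,\sum_i|\N_i|^2,
\end{align*}
and the suprema are over measurable $u:\mathbb R\to[-1,1]$.
\end{lemma}

\begin{proof}
We may assume $R_0+R_1\le1$. Taking $u=1$ gives $|\E T|\le R_1$. Hence $\|W-T\|_2\le R_0+R_1$, and so $|\E T^2-1|\le3(R_0+R_1)$. The number
\begin{equation}\label{eq:v}
v:=\kappa\sum_{i\sim j}\E Y_iY_j=\sum_i\E Y_i(T-T_i)=\E T^2-\sum_i\E Y_iT_i
\end{equation}
therefore satisfies $|v-1|\le4(R_0+R_1)$.

Let $f$ solve \eqref{eq:stein}, and put $\Delta_i=\int_0^1f'(T_i+t(T-T_i))\,dt$. Then $f(T)=f(T_i)+\kappa\Delta_i\sum_{j\in\N_i}Y_j$. Multiplying by $Y_i$ and summing over $i$ gives
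\begin{align*}
\E Tf(T)-v\E f'(T)={}&\sum_i\E Y_if(T_i)+\kappa\sum_{i\sim j}\Cov\bigl(Y_iY_j,f'(T_{ij})\bigr)\\
&+\kappa\sum_{i\sim j}\Bigl(\E\bigl[Y_iY_j(\Delta_i-f'(T_{ij}))\bigr]+\E[Y_iY_j]\,\E\bigl[f'(T_{ij})-f'(T)\bigr]\Bigr).
\end{align*}
The first line on the right is at most $2R_1+2R_2$ in absolute value. Every point between $T_i$ and $T$ lies within $2\sum_{a\in\N_{ij}}|Y_a|$ of $T_{ij}$. By H\"older's inequality, each of the two terms in the last bracket is thus at most $4|\N_{ij}|\max_a\E|Y_a|^3$ in absolute value. Since $\sum_{i\sim j}|\N_{ij}|\le2\sum_i|\N_i|^2$, the second line contributes at most $32R_3$. To finish, note that \eqref{eq:stein} gives
\[
|\E g(W)-\E g(Z)|\le\|W-T\|_2+|v-1|+|\E Tf(T)-v\E f'(T)|.\qedhere
\]
\end{proof}

Let $A$ and $B$ be disjoint sets of nodes and let $\phi=\phi(X_A,X_B)$. To \emph{resample} $A$ is to replace $\phi$ by $\tilde\phi=\phi(\tilde X_A,X_B)$, and the \emph{cost} of doing so is $|\E\phi-\E\tilde\phi|$. The next lemma is a version of \citet[Lemma~1]{yoshihara}.

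\begin{lemma}\label{lem:resample}
For $r>1$, \ $|\E\phi-\E\tilde\phi|\le(\|\phi\|_r+\|\tilde\phi\|_r)\,\beta(X_A,X_B)^{1-1/r}$.
\end{lemma}

\begin{proof}
Let $\mu$ and $\tilde\mu$ be the laws of $(X_A,X_B)$ and $(\tilde X_A,X_B)$. In the Jordan decomposition $\mu-\tilde\mu=\lambda_+-\lambda_-$ we have $\lambda_+\le\mu$ and $\lambda_-\le\tilde\mu$, and both parts have mass $\beta(X_A,X_B)$. Apply H\"older's inequality to $\int|\phi|\,d\lambda_+$ and $\int|\phi|\,d\lambda_-$.
\end{proof}

Suppose that $A$ and $B$ are separated, and that $|\phi|$ is bounded, as a function of $(X_A,X_B)$, by a sum of $K$ products of $q$ factors $|H_{ik}|$. Each factor has $L^{q+\delta}$ norm at most $\bH_{q+\delta}$, both before and after resampling. The choice $r=(q+\delta)/q$ then gives
\begin{equation}\label{eq:cost}
|\E\phi-\E\tilde\phi|\le2K\,e_q(|A|,|B|).
\end{equation}

The two remaining lemmas are the estimates for double sums and for rows.

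\begin{lemma}\label{lem:var}
Let $P\subset\I^2$ and $p>2$, and let $g_{kl}=g(X_k,X_l)$ satisfy $\|g_{kl}\|_p\le M$ for $(k,l)\in P$. For $(k,l)\in P$ with $k\not\sim l$, suppose also that $\|g(X_k,\tilde X_l)\|_p\le M$ and
\begin{equation}\label{eq:degenerate}
\E[g(\tilde X_k,X_l)\mid X]=\E[g(X_k,\tilde X_l)\mid X]=0.
\end{equation}
Then
\[
\Var\sum_{(k,l)\in P}g_{kl}\le12\eta_m^2\sum_{(k,l)\in P}\E g_{kl}^2+4n^4M^2\beta(m)^{1-2/p}.
\]
\end{lemma}

\begin{proof}
Call $(k,l)$ and $(k',l')$ \emph{unlinked} if $\{k,l\}$ and $\{k',l'\}$ are separated, or if one of the four entries is adjacent to none of the other three. In the first case let $A=\{k,l\}$. In the second, we may assume by symmetry that the isolated entry is $k$ or $l$, and we let $A$ consist of it. Let $B$ be the set of the remaining entries. After $A$ is resampled, $g_{kl}(g_{k'l'}-\E g_{k'l'})$ has mean zero, by independence in the first case and by \eqref{eq:degenerate} in the second. Lemma~\ref{lem:resample} with $r=p/2$ gives
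\begin{equation}\label{eq:unlinked}
|\Cov(g_{kl},g_{k'l'})|\le4M^2\beta(X_A,X_B)^{1-2/p}\le4M^2\beta(m)^{1-2/p}.
\end{equation}

If the pairs are linked, one of $k',l'$ is adjacent to $k$ or $l$, and the other is adjacent to one of the remaining three entries. So each pair is linked to at most $2\cdot2\eta_m\cdot3\eta_m=12\eta_m^2$ pairs. For linked pairs use $|\Cov(g_{kl},g_{k'l'})|\le\frac12(\E g_{kl}^2+\E g_{k'l'}^2)$, and sum.
\end{proof}

\begin{lemma}\label{lem:row}
If $H$ is degenerate, then for every $i\in\I$ and $F\subset\I\setminus\N_i$,
\[
\E\Bigl|\sum_{k\in F}H_{ik}\Bigr|^3\lesssim(n\eta_m)^{3/2}\,\tH_3^3+n^3e_3(1,\infty).
\]
\end{lemma}

\begin{proof}
Fix $i$, and write $e=e_3(1,\infty)$ and $h=\max_{k\notin\N_i}\|H_{ik}\|_3$. Choose $F\subset\I\setminus\N_i$ so that $Y=\sum_{k\in F}H_{ik}$ has the largest possible norm $\rho=\|Y\|_3$. For $k\in F$, let $Y^{(k)}$ be the corresponding sum over $F\setminus\N_k$. Then $\|Y^{(k)}\|_3\le\rho$ and $\|Y-Y^{(k)}\|_3\le\eta_mh$. With $\psi(y)=y|y|$,
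\[
\rho^3=\E Y\psi(Y)=\sum_{k\in F}\E H_{ik}\bigl(\psi(Y)-\psi(Y^{(k)})\bigr)+\sum_{k\in F}\E H_{ik}\psi(Y^{(k)}).
\]
Since $|\psi(y)-\psi(z)|\le|y-z|(|y|+|z|)$, H\"older's inequality bounds each term of the first sum by $2\eta_mh^2\rho$. In the second sum, $\{k\}$ is separated from $\{i\}\cup(F\setminus\N_k)$, and resampling $k$ makes the term vanish by degeneracy. The cost is at most $2n^2e$, by \eqref{eq:cost}. Thus
\[
\rho^3\le2n\eta_mh^2\rho+2n^3e.
\]
One of the two terms on the right is at least $\rho^3/2$, so $\rho^3\le8(n\eta_m)^{3/2}h^3+4n^3e$. Finally, $h^3\le\tH_3^3+2e$ by \eqref{eq:cost}, and $\eta_m\le n$.
\end{proof}

\subsection{Non-degenerate U-statistics}\label{app:nondeg}

\begin{proof}[Proof of Theorem~\ref{thm:nondeg}]
By Jensen's inequality, $\|h_i\|_p\le2\bH_p$ and $\|H_{ik}^*\|_p\le4\bH_p$, before and after resampling. So \eqref{eq:cost} holds, up to a constant, for products of one or two of these variables.

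Apply Lemma~\ref{lem:stein} with $Y_i=h_i/\nu_n$, $\kappa=1$ and $W=T$. Then $R_0=0$, and $T_{ij}$ depends only on the observations outside $\N_{ij}$. Resampling $i$ makes $\E h_iu(T_i)$ vanish, and likewise $\E h_ih_k$ for $k\notin\N_i$. Resampling $\{i,j\}$ makes $\E[h_ih_j(u(T_{ij})-\E u(T_{ij}))]$ vanish. As $\sum_i|\N_i|^2\le\tau_3^m$, we get
\[
R_1\lesssim\frac{n\,e_1(1,\infty)}{\nu_n}+\frac{n^2e_2(1,1)}{\nu_n^2},\qquad
R_2\lesssim\frac{\tau_2^m\,e_2(2,\infty)}{\nu_n^2},\qquad
R_3\lesssim\frac{\tau_3^m\bH_3^3}{\nu_n^3}.
\]
By \eqref{eq:hoeffding}, $\dW(W_n,T)\le\|\sum_{i\neq k}H_{ik}^*\|_2/(n\nu_n)$. If $(i,k,j,l)$ has an isolated position, resampling it makes $\E H_{ik}^*H_{jl}^*$ vanish, at a cost $\lesssim e_2(1,3)$. Each of the at most $\tau_4^m+\tau_{2,2}^m$ other such expectations is bounded by $16\bH_2^2$. This gives the first term of the bound.
\end{proof}

\subsection{Degenerate U-statistics}\label{app:deg}

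We now prove Theorem~\ref{thm:deg}. Dividing $H$ by $c$ leaves $W_n$ unchanged and multiplies each term of the bound by a power of $c$. So we may take $c=1$, and then $s_n\ge n$ and $1\le\bH_2\le\bH_4\le\bH_{4+\delta}$. Write
\[
\eta=\eta_m\le n,\qquad \eps=e_4(2,\infty)=\bH_{4+\delta}^4\,\beta(m)^{\frac{\delta}{4+\delta}}.
\]
We may assume $n^2\eta^2\eps\le1$, since $\dW(W_n,Z)\le2$. We have $e_q(a,b)\le\eps$ whenever $q\le4$ and $a\le2$, so \eqref{eq:cost} will cost at most $2\eps$ per product. Lemma~\ref{lem:var} will be used with $p=2+\delta/2$ and $M=\bH_{4+\delta}^2$, for which its last term is $4n^4\eps$.

Call $i$ and $k$ \emph{far apart} if there is no chain $i\sim a\sim b\sim k$. Let $F_i$ be the set of nodes far from $i$; it omits at most $\eta^3$ nodes. We apply Lemma~\ref{lem:stein} with
\[
W=W_n,\qquad Y_i=\frac1{s_n}\sum_{k\in F_i}H_{ik},\qquad\kappa=2.
\]
If $i\sim j$, no two nodes of $\N_{ij}$ are far apart. By the symmetry of $H$, subtracting $2\sum_{a\in\N_{ij}}Y_a$ from $T$ therefore removes exactly the terms with an index in $\N_{ij}$. Consequently, for $i\sim j$,
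\begin{equation}\label{eq:outside}
F_i,F_j\subset\I\setminus\N_{ij}
\qquad\text{and}\qquad
T_{ij}=\frac1{s_n}\sum_{\substack{a,b\notin\N_{ij}\\ b\in F_a}}H_{ab}.
\end{equation}
The set $\I\setminus\N_{ij}$ is separated from $\{i,j\}$, which allows us to resample these two nodes.

\paragraph{Bound on $R_0$.}
Up to an additive constant, $s_n(W_n-T)$ is the sum of $H_{ik}$ over the at most $n\eta^3$ pairs $i\ne k$ that are not far apart. Lemma~\ref{lem:var} with $g=H$ gives
\[
R_0^2\le\frac{12n\eta^5\bH_2^2+4n^4\eps}{n^2}\lesssim\frac{\eta^5\bH_4^4}{n}+n^2\eps.
\]

\paragraph{Bound on $R_1$.}
Use \eqref{eq:outside} with $j=i$. For $k,a,b\notin\N_i$, resampling $i$ makes both $\E H_{ik}u(T_i)$ and $\E H_{ik}H_{ab}$ vanish, by degeneracy. Each is therefore at most $2\eps$ in absolute value, and
\[
R_1\le\frac{2n^2\eps}{s_n}+\frac{2n^4\eps}{s_n^2}\le4n^2\eps.
\]

\paragraph{Bound on $R_2$.}
Fix $i\sim j$ and $u$, and put
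\[
U=u(T_{ij})-\E u(T_{ij}),\qquad g_{kl}=\Gamma^{i,j}(X_k,X_l),\qquad V=\sum_{k\in F_i}\sum_{l\in F_j}g_{kl}.
\]
Then $|U|\le2$ and $\E U^2\le1$. By \eqref{eq:outside}, resampling $\{i,j\}$ turns $\E H_{ik}H_{jl}U$ into $\E g_{kl}U$, at a cost of at most $4\eps$. Summing over $k\in F_i$ and $l\in F_j$, we find
\begin{equation}\label{eq:cov}
|\Cov(Y_iY_j,u(T_{ij}))|\le\frac{4n^2\eps+|\E VU|}{s_n^2}\le\frac{4n^2\eps+\sqrt{\Var V}}{s_n^2}.
\end{equation}

By Fubini's theorem, $\Gamma^{i,j}$ inherits \eqref{eq:degenerate} from $H$. By the Jensen and Cauchy--Schwarz inequalities, both $g_{kl}$ and $\Gamma^{i,j}(X_k,\tilde X_l)$ have $L^t$ norm at most $\bH_{2t}^2$, for $t\ge1$. In particular $\E g_{kl}^2\le\bH_4^4$, which we use for the at most $n\eta$ pairs with $k\sim l$. For $k\not\sim l$ we resample $l$, and Lemma~\ref{lem:resample} with $r=1+\delta/4$ gives $\E g_{kl}^2\le\bG^2+2\eps$. Lemma~\ref{lem:var} now yields
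\[
\Var V\lesssim n\eta^3\bH_4^4+n^2\eta^2\bG^2+n^4\eps.
\]
There are at most $n\eta$ pairs $i\sim j$, so
\[
R_2\lesssim n\eta\eps+\frac{\eta^{5/2}\bH_4^2}{\sqrt n}+\eta^2\bG+n\eta\sqrt\eps.
\]

\paragraph{Bound on $R_3$.}
By Lemma~\ref{lem:row},
\[
R_3\lesssim n\eta^2\cdot\frac{(n\eta)^{3/2}\tH_3^3+n^3\eps}{n^3}=\frac{\eta^{7/2}\tH_3^3}{\sqrt n}+n\eta^2\eps.
\]

In the bounds on $R_1$, $R_2$ and $R_3$, each of $n^2\eps$, $n\eta\eps$ and $n\eta^2\eps$ is at most $n^2\eta^2\eps\le n\eta\sqrt\eps$. Hence
\[
R_0+R_1+R_2+R_3\lesssim n\eta\sqrt\eps+\frac{\eta^{7/2}\tH_3^3+\eta^{5/2}\bH_4^2}{\sqrt n}+\eta^2\bG,
\]
and Lemma~\ref{lem:stein} gives \eqref{eq:main}.\qed

\section{Extension to uneven neighbourhoods}\label{app:counts}

When neighbourhood sizes vary widely, the counts $\tau$ can be more informative than $\eta_m$. Liu's Theorem~A.12 is a bound in those terms, and it follows from the argument above if we leave the counts and costs unsimplified. Write $\bar e_q^{\,m}=\max\{e_q(1,3),e_q(2,2)\}$, and let $\bar e_q^{\,4m}$ be the same quantity at radius $4m$.

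\begin{theorem}\label{thm:counts}
If $H$ is degenerate and $s_n>0$, then $\dW(W_n,Z)\lesssim A_0+A_1+A_2+A_3+A_4$, where
\begin{align*}
A_0&=\frac1{s_n}\bigl[\tau_4^{4m}\bH_2^2+\tau_{2,2}^{4m}\,\bar e_2^{\,4m}\bigr]^{1/2},\qquad
A_1=\frac{n^2e_1(1,\infty)}{s_n},\qquad A_2=\frac{n^4\bar e_2^{\,m}}{s_n^2},\\
A_3&=\frac{\tau_2^m}{s_n^2}\Bigl(n^2e_2(2,\infty)+\bigl[\tau_4^m\bH_4^4+(\hat\tau_4^m+\tau_{2,2}^m)\,\bar e_4^{\,m}+\tau_{2,2}^m\bG^2\bigr]^{1/2}\Bigr),\\
A_4&=\frac{\sqrt{n\tau_5^m}}{s_n^3}\bigl[\tau_2^m\tH_2^2+n^2\bar e_2^{\,m}\bigr]^{1/2}\bigl[(\tau_4^m+\tau_{2,2}^m)\bH_4^4+\hat\tau_4^m\,e_4(1,4)\bigr]^{1/2}.
\end{align*}
\end{theorem}

Each term is at most the corresponding bound in Liu's Theorem~A.12, with our $A_4$ standing for Liu's $A_4+A_5$.

\begin{proof}
Use the construction of Appendix~\ref{app:deg}, without rescaling, and with $F_i=\{k:\dist(i,k)>4m\}$. By the triangle inequality, \eqref{eq:outside} still holds.

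Two discarded pairs either form a connected vector at radius $4m$, or are separated at that radius. Their covariance is at most $\bH_2^2$ in the first case, and at most $4\bar e_2^{\,4m}$ in the second, by the first inequality in \eqref{eq:unlinked} with $p=2+\delta$ and $M=\bH_{2+\delta}$. So $R_0\lesssim A_0$.

By \eqref{eq:cost}, the two resamplings in the bound on $R_1$ cost at most $2e_1(1,\infty)$ and $2e_2(1,3)$. So $R_1\lesssim A_1+A_2$.

Similarly, \eqref{eq:cov} holds with $e_2(2,\infty)$ in place of $\eps$. Expand $\Var V$ as a sum over $(k,l,k',l')$. A connected vector contributes at most $\bH_4^4$. An unlinked one is not connected, and contributes at most $4\bar e_4^{\,m}$ by the first inequality in \eqref{eq:unlinked}. Any other vector has two components of size two, with $k\not\sim l$ and $k'\not\sim l'$, and so contributes at most $\bG^2+2e_4(1,1)$. Hence $R_2\lesssim A_3$.

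For $R_3$, expand the second and fourth powers of $s_nY_i=\sum_{k\in F_i}H_{ik}$, and resample an isolated summation index whenever there is one. Since $\E H_{ik}^2\le\tH_2^2+2e_2(1,1)$ for $k\in F_i$, this gives
\[
\E(s_nY_i)^2\le\tau_2^m\tH_2^2+2n^2\bar e_2^{\,m},\qquad
\E(s_nY_i)^4\le(\tau_4^m+\tau_{2,2}^m)\bH_4^4+2\hat\tau_4^m\,e_4(1,4).
\]
By the Cauchy--Schwarz inequality,
\[
\E|Y_i|^3\le(\E Y_i^2\,\E Y_i^4)^{1/2},\qquad
\sum_i|\N_i|^2\le\Bigl(n\sum_i|\N_i|^4\Bigr)^{1/2}\le\sqrt{n\tau_5^m}.
\]
Thus $R_3\lesssim A_4$, and Lemma~\ref{lem:stein} completes the proof.
\end{proof}

\end{document}
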